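# POORLY CONVEX FAMILIES AND A SHORT PROOF OF RADZIK'S THEOREM

Claude

*Autonomous unpublished manuscript*

*Abstract.* Radzik proved that if a pairwise poorly convex family of lower semicontinuous functions on a compact convex subset of $\mathbb{R}^n$ has a positive supremum at every point, then some convex combination of $n+1$ of its members is everywhere positive. His proof rests on Sion's minimax theorem. We give a short, self-contained proof that uses no minimax theorem. Up to normalization, the required weights are the coordinates of the shortest vector in a certain closed convex set.

2020 *Mathematics Subject Classification*: 26B25, 52A41, 49J35.

*Key words and phrases*: poorly convex function, pairwise poorly convex family, convexlike family, theorem of the alternative.

**1. Introduction.** An inconsistent system of convex inequalities can often be recognized from a single weighted sum of a few of them. Bohnenblust, Karlin and Shapley (1950) proved a result of this kind for continuous convex functions on a compact convex subset of $\mathbb{R}^n$. Radzik (2014) introduced poor convexity, in which the coefficient on the right-hand side of the convexity inequality may differ from the one on the left, and extended that result to pairwise poorly convex families of continuous functions on a compact interval. The version for lower semicontinuous functions in any dimension is the main result of Radzik (2020, Theorem 14), where it is used to obtain equilibria with small supports in two-person games.

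The only earlier proof of that version known to us is the original one. It selects $n+1$ functions by Helly's theorem and shows that all their nonnegative combinations are quasi-convex. It then obtains the weights from the minimax theorem of Sion (1958). Most of the work lies in that theorem. Sion derived it from the Knaster–Kuratowski–Mazurkiewicz lemma, and the elementary proof of Komiya (1988) needs a connectedness argument for two functions followed by an induction.

We show that none of this minimax theory is needed. For finitely many members $f_1,\dots,f_m$ of the family, consider the vectors that dominate $(f_1(u),\dots,f_m(u))$ for some $u$. They form a closed set, and poor convexity puts a third point of this set between any two. Hence the set is convex in the ordinary sense, and its point nearest to the origin supplies the weights.

The ingredients have well-known sources. The reduction to $n+1$ functions and the passage from pairwise coefficients to a common one both occur in Radzik (2020), as applications of Helly's theorem. We prove both directly, the first by the argument of Radon (1921). Separating the set of dominating vectors from the origin is the standard method for convex functions; see Fan, Glicksberg and Hoffman (1957). Convexity of this set is the "convexlike" property of Fan (1953), which König (1968) relaxed to a condition with the single coefficient $1/2$. For related conditions see Frenk and Kassay (1999) and Stefanescu (2004). Testing convexity by intermediate points goes back to Menger (1928), and the nearest point argument appears in von Neumann and Morgenstern (1944). Our contribution is the observation that Radzik's hypotheses make this classical method available.

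Section 2 fixes the terminology, Section 3 contains the theorem and its complete proof, and Section 4 compares that proof with the original one.

**2. Preliminary definitions and notation.** In what follows, $\mathbb{U}$ is a nonempty compact convex subset of $\mathbb{R}^n$, and functions on $\mathbb{U}$ take real values. Inequalities between vectors are understood coordinatewise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the euclidean inner product and norm, and $c^{\pm}=\max\{\pm c,0\}$ for $c\in\mathbb{R}$.

DEFINITION 1. We call $f$ *lower semicontinuous* on $\mathbb{U}$ if $f(u)\le\liminf_k f(u^k)$ whenever $u^k\to u$ in $\mathbb{U}$. Equivalently, all the sets $\{u\in\mathbb{U}: f(u)\le c\}$ are closed.

DEFINITION 2. We call a family $\mathcal{T}$ of functions on $\mathbb{U}$ *pairwise poorly convex* if for all $f,g\in\mathcal{T}$, $u,v\in\mathbb{U}$ and $t\in(0,1)$ there is a number $p\in(0,1)$ such that the point $w=tu+(1-t)v$ satisfies

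$$
f(w)\le pf(u)+(1-p)f(v)\quad\text{and}\quad g(w)\le pg(u)+(1-p)g(v). \tag{1}
$$

REMARK 1. This is Definition 5 of Radzik (2020), written pointwise. There $p$ is a function of $(u,v,t)$, depending on $f$ and $g$, and $u$ precedes $v$ lexicographically. The ordering plays no role: interchanging $u$ and $v$ replaces $t,p$ by $1-t,1-p$, and any $p$ works when $u=v$.

**3. Main theorem and its proof.** We state Radzik's result under its original hypotheses.

THEOREM 1. *Let $\mathbb{U}\subset\mathbb{R}^n$ be compact and convex, and let $\mathcal{T}$ be a pairwise poorly convex family of lower semicontinuous functions on $\mathbb{U}$ with $\sup_{f\in\mathcal{T}}f(u)>0$ at every $u\in\mathbb{U}$. Then one can find $f_1,\dots,f_{n+1}\in\mathcal{T}$ and numbers $\lambda_1,\dots,\lambda_{n+1}\ge0$ with sum $1$ such that*

$$
\sum_{i=1}^{n+1}\lambda_if_i(u)>0\quad\text{for all }u\in\mathbb{U}. \tag{2}
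$$

The key fact is the following lemma.

LEMMA 1. *For $\mathbb{U}$ and $\mathcal{T}$ as above, let $f_1,\dots,f_m\in\mathcal{T}$ and $F=(f_1,\dots,f_m)$. Then the set*

$$
C=\{y\in\mathbb{R}^m: F(u)\le y\text{ for some }u\in\mathbb{U}\}
$$

*is closed and convex.*

*Proof.* Let $F(u^k)\le y^k$ and $y^k\to y$. Passing to a subsequence, we may assume that $u^k\to u\in\mathbb{U}$. Lower semicontinuity gives $F(u)\le y$, so $C$ is closed.

Next we show that

$$
\text{for all }y,z\in C\text{ there is a }p\in(0,1)\text{ with }py+(1-p)z\in C. \tag{3}
$$

Choose $u,v\in\mathbb{U}$ with $F(u)\le y$ and $F(v)\le z$, and put $w=(u+v)/2$. By (1), any two of the sets

$$
I_i=\{p\in(0,1): f_i(w)\le py_i+(1-p)z_i\},\qquad i=1,\dots,m,
$$

intersect. Each $I_i$ is defined by one linear inequality in $p$, so it has one of the forms $(0,b]$, $[b,1)$ or $(0,1)$. Intervals of the same form are nested. Hence the intersection of all the $I_i$ equals the intersection of at most two of them, and so contains some $p$. For this $p$ we have $F(w)\le py+(1-p)z$, which proves (3).

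Finally, suppose that a segment with ends in $C$ contains a point $x\notin C$. As $C$ is closed, on each side of $x$ this segment has a point of $C$ nearest to $x$. No point of $C$ lies strictly between these two points, contrary to (3). ∎

*Proof of Theorem 1.* We first choose the functions. The sets

$$
S(f)=\{u\in\mathbb{U}: f(u)\le0\},\qquad f\in\mathcal{T},
$$

are closed by lower semicontinuity and convex by (1). By hypothesis they have no common point. Since $\mathbb{U}$ is compact, there are $f_1,\dots,f_m\in\mathcal{T}$ with

$$
S(f_1)\cap\dots\cap S(f_m)=\emptyset. \tag{4}
$$

Take $m$ as small as possible, and suppose that $m>n+1$. By minimality, for each $i$ there is a point $u_i$ lying in every $S(f_j)$ with $j\ne i$. The $n+1$ scalar equations $\sum_i c_i=0$, $\sum_i c_iu_i=0$ have a nonzero solution $(c_1,\dots,c_m)$. Scale it so that $\sum_i c_i^+=\sum_i c_i^-=1$, and put

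$$
w=\sum_i c_i^+u_i=\sum_i c_i^-u_i.
$$

For each $j$, one of $c_j^+,c_j^-$ vanishes. Thus $w$ is a convex combination of the points $u_i$ with $i\neq j$, and so $w\in S(f_j)$. This contradicts (4). Therefore $m\le n+1$.

Now we choose the weights. For these $f_1,\dots,f_m$, the set $C$ of Lemma 1 is nonempty and closed, so it has a point $a$ of least norm. By (4), $0\notin C$, so $a\ne0$. Also $a\ge0$, because replacing a negative coordinate of $a$ by $0$ would give a shorter vector in $C$. For $y\in C$ and $0<t<1$, convexity of $C$ yields

$$
\|a\|^2\le\|a+t(y-a)\|^2=\|a\|^2+2t\langle a,y-a\rangle+t^2\|y-a\|^2.
$$

Subtracting $\|a\|^2$, dividing by $t$ and letting $t\to0$, we get $\langle a,y\rangle\ge\|a\|^2$. For $y=F(u)$ this reads

$$
\sum_{i=1}^m a_if_i(u)\ge\|a\|^2>0\quad\text{for all }u\in\mathbb{U}.
$$

Hence (2) holds with $\lambda_i=a_i/(a_1+\dots+a_m)$ for $i\le m$. If $m<n+1$, the list is completed by arbitrary members of $\mathcal{T}$ with weight $0$. ∎

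REMARK 2. The proof gives a formula for the weights. The shortest vector dominating $F(u)$ has coordinates $f_i(u)^+$. So, for $f_1,\dots,f_m\in\mathcal{T}$ satisfying (4), one may take

$$
\lambda_i=\frac{f_i(u^*)^+}{\sum_{j=1}^m f_j(u^*)^+},
$$

where $u^*$ is any point minimizing $\sum_{j=1}^m\big(f_j(u)^+\big)^2$ over $\mathbb{U}$.

REMARK 3. For convex functions, the set $C$ is convex without any semicontinuity assumption. For poorly convex ones, that assumption cannot be dropped from either the lemma or the theorem. Let $f(u)=u-1$ on $[-1,0]$ and $f(u)=u+1$ on $(0,1]$. Since $f$ is strictly increasing, the pair $\{f,-f\}$ satisfies (1) with equalities for a suitable $p$. Moreover, $\max\{f,-f\}\ge1$, but $-f$ is not lower semicontinuous at $0$. Here $C$ contains $(2,-2)$ and $(-2,2)$ but not their midpoint, and no convex combination of $f$ and $-f$ is positive at both $-1$ and $1$.

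**4. Concluding remarks.** Three parts of the original proof have disappeared: the quasi-convexity of all nonnegative combinations, Sion's theorem, and the verification that the extrema in the minimax equality are attained. They are replaced by the first and last paragraphs of the proof of Lemma 1 and the nearest point argument. The reformulation of poor convexity as $T$-convexity is not needed either. The only outside facts used are the basic properties of compact sets and the existence of a nonzero solution of a homogeneous linear system with more unknowns than equations.

Lemma 1 also explains why the result of Bohnenblust, Karlin and Shapley survives the passage to poor convexity. A finite pairwise poorly convex family of lower semicontinuous functions on a compact convex set is convexlike in the sense of Fan, even when none of its members is convex.
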